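# Max–min weighted T-joins without uncrossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iwata and Ravi gave a polynomial-time 2/3-approximation algorithm for the max–min weighted T-join problem in connected graphs with nonnegative rational weights. We give a simpler proof of their theorem, with the same guarantee against the cut packing bound. No cut packing is computed and nothing is uncrossed. Instead, we run Kruskal's algorithm on distances modified by optimal Held–Karp multipliers, and label the vertices as components merge.

**Keywords:** T-joins; Max–min optimization; Held–Karp bound; Kruskal's algorithm

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and nonnegative rational edge weights $w$. For a set $T\subseteq V$ of even size, a *T-join* is an edge set that has odd degree precisely at the vertices of $T$. Write $\tau(T)$ for the least weight of a T-join.

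The *max–min weighted T-join* problem asks for an even set attaining $\mathrm{OPT}=\max_T\tau(T)$. Frank [6] solved it in polynomial time for unit weights. With general weights it is NP-hard, as Sebő observed (see [10]).

Iwata and Ravi [10] approximate OPT through the following bound. Fix a vertex $r$ and put $U=V\setminus\{r\}$. A *cut packing* assigns a number $y_S\ge0$ to each nonempty $S\subseteq U$ so that

$$\sum_{S:\,e\in\delta_G(S)}y_S\le w(e)\qquad\text{for all }e\in E.$$

Here $\delta_G(S)$ is the set of edges of $G$ with exactly one end in $S$. Let $z_{\mathrm{CP}}$ be the largest value $\sum_S y_S$ of a cut packing.

**Our results.** We give a new proof of their theorem.

**Theorem 1.1** (Iwata and Ravi [10]). *Given a connected graph with nonnegative rational edge weights, one can find in deterministic polynomial time an even set $T$ with*

$$\tau(T)\ \ge\ \tfrac23\,z_{\mathrm{CP}}\ \ge\ \tfrac23\,\mathrm{OPT}.$$

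The original proof first obtains an optimal cut packing from a linear program with exponentially many variables. It shows by uncrossing that the packing can be made laminar, and invokes the methods of Hurkens et al. [9] to do so in polynomial time. It then represents the laminar family by a tree, makes the tree binary, and builds three candidate sets recursively.

Of these steps we keep only the three candidates. We compute one number per vertex, the Held–Karp multiplier, and build the candidates during a run of Kruskal's algorithm [12]. The analysis consists of two edge counts. It needs no submodularity, uncrossing or tree representation. Like the original, the proof uses the ellipsoid method and the Edmonds–Johnson theorem. Section 3 shows that without solving any linear program we still obtain ratio 1/2.

**Related work.** The idea of three sets, exactly two of which are odd on each relevant cut, is due to Iwata and Ravi. Our labeling rule is their recursion in another notation, and we verify it in full. Ahadi et al. [1] give a randomized version of that recursion and extend it to prescribed $|T|$, again starting from an uncrossed optimal packing. They also show that the ratio 2/3 is best possible under the Unique Games Conjecture. Alipour [2] avoids linear programming at the price of a logarithmic ratio.

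The 1-tree bound and its relation to the subtour linear program are due to Held and Karp [8]. Wolsey [13] bounded minimum matchings by half the value of that program. The content of Section 2.1 is therefore classical, although we prove the inequality we need directly. It is also classical that Kruskal's components support an optimal dual solution of the spanning tree problem [4]; see also the control zones and moats of Jünger and Pulleyblank [11]. That fact motivates Proposition 2.2, which compares three matchings directly with a 1-tree and is the contribution of this note.

### 1.1. Standard tools

Besides shortest path and minimum spanning tree algorithms, we use two results, both also used in [10]. Let $d(uv)$ denote the shortest path distance between $u$ and $v$ in $G$.

* **T-joins** (Edmonds and Johnson [5]). For even $T$, the number $\tau(T)$ is the minimum $d$-length of a perfect matching on $T$, and is computable in polynomial time. It is also the largest value of a cut packing supported on sets $S$ with $|S\cap T|$ odd. In particular, $\mathrm{OPT}\le z_{\mathrm{CP}}$.
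* **Separation and optimization** [7]. Suppose a rational linear program has a finite optimum, constraints each of polynomial encoding length, and a polynomial-time separation algorithm. Then an optimal solution can be found in polynomial time.

## 2. A simpler 2/3-approximation algorithm

We work in the complete graph on $V$ with lengths $d$, and count parallel edges with multiplicity. For a multigraph $F$ on $V$, let $F[S]$ consist of its edges with both ends in $S$. Both of our counts use the identity

$$\sum_{v\in S}\deg_F(v)=2\,|F[S]|+|\delta_F(S)|.\tag{1}$$

### 2.1. An upper bound from 1-trees

A *1-tree* is a spanning tree on $U$ together with two edges between $r$ and $U$. We allow these two edges to be parallel. Given multipliers $\pi\in\mathbb R^V$, define the modified costs $c(uv)=d(uv)-\pi_u-\pi_v$, which may be negative. Put

$$L(\pi)=\min_F\Big(c(F)+2\sum_{v}\pi_v\Big)=\min_F\Big(d(F)-\sum_v\pi_v\,(\deg_F(v)-2)\Big),$$

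where $F$ ranges over all 1-trees.

Maximizing $L$ is a linear program in the $n+1$ variables $t$ and $\pi$:

$$\text{(HK)}\qquad\text{Maximize } t\quad\text{subject to}\quad t\le d(F)-\sum_v\pi_v\,(\deg_F(v)-2)\quad\text{for all 1-trees }F.$$

The program is feasible. It is bounded because a Hamiltonian cycle (a doubled edge if $n=2$) is a 1-tree with all degrees two. To separate, it suffices to find a 1-tree of least $c$-cost: take a minimum spanning tree on $U$ and two copies of a cheapest edge at $r$. Hence a rational maximizer $\pi^*$ of $L$ can be found in polynomial time.

**Proposition 2.1.** $L(\pi^*)\ge2z_{\mathrm{CP}}$.

**Proof.** Let $y$ be an optimal cut packing. A shortest $u$–$v$ path in $G$ crosses every cut separating $u$ from $v$, so $d(uv)$ is at least the total $y$-value of these cuts. Summing over the edges of any multigraph $F$ on $V$ gives

$$d(F)\ge\sum_S y_S\,|\delta_F(S)|.\tag{2}$$

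Set $\pi_v=\sum_{S\ni v}y_S$, and let $F$ be a 1-tree. Every nonempty $S\subseteq U$ has $|F[S]|\le|S|-1$. By (1) and (2),

$$d(F)\ \ge\ \sum_S y_S\Big(2+\sum_{v\in S}(\deg_F(v)-2)\Big)\ =\ 2z_{\mathrm{CP}}+\sum_v\pi_v\,(\deg_F(v)-2).$$

Thus $L(\pi^*)\ge L(\pi)\ge2z_{\mathrm{CP}}$. □

### 2.2. Constructing three candidate sets

**Proposition 2.2.** *Given any $\pi\in\mathbb Q^V$, one can find in polynomial time even sets $T_1,T_2,T_3\subseteq V$ with*

$$\tau(T_1)+\tau(T_2)+\tau(T_3)\ge L(\pi).$$

**Proof.** We give each vertex $v$ a label $b(v)$ from

$$A=\{(0,1,1),\ (1,0,1),\ (1,1,0)\}\subseteq\mathbb F_2^3,$$

and write $b(S)=\sum_{v\in S}b(v)$. Two distinct elements of $A$ add up to the third. A cyclic shift of the coordinates is linear and sends each element of $A$ to a different one.

Start with arbitrary labels on $U$, and run Kruskal's algorithm on $U$ with costs $c$. That is, for $j=1,\dots,n-2$, add a cheapest edge $e_j$ joining two different components $X,Y$ of the current forest. Apply one rule just before each merge:

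> If $b(X)=b(Y)$, cyclically shift the label of every vertex in $X$ by one position.

Call a set a *cluster* if it is a component at some time; this includes the singletons and $U$. The rule ensures that a cluster has its sum in $A$ when it is formed. Each later shift acts on all of the cluster or on none of it, so the sum stays in $A$.

Finally, set $b(r)=b(U)$, and let $T_i$ consist of the vertices whose label has a 1 in position $i$. Since $b(V)=0$, each $T_i$ is even.

Let $H$ be the multigraph formed by three minimum $d$-length perfect matchings, one on each $T_i$. Every vertex lies in exactly two of the $T_i$, so all degrees in $H$ are two. Every cluster $S$ has odd intersection with two of the $T_i$, so two of the matchings have an edge leaving $S$. By (1),

$$|H[S]|\le|S|-1\qquad\text{for every cluster }S.\tag{3}$$

Of the $n$ edges of $H$, two meet $r$. List the others as $f_1,\dots,f_{n-2}$ in order of nondecreasing $c$-cost.

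Just before $e_j$ is chosen, the forest has $j-1$ edges, so its components $S$ satisfy $\sum_S(|S|-1)=j-1$. By (3), at most $j-1$ edges of $H$ lie inside these components. One of $f_1,\dots,f_j$ therefore joins two different components, and the choice of $e_j$ gives $c(e_j)\le c(f_j)$.

Hence the 1-tree $F$ consisting of $e_1,\dots,e_{n-2}$ and the two edges of $H$ at $r$ has $c(F)\le c(H)$. Since all degrees in $H$ are two,

$$L(\pi)\ \le\ c(H)+2\sum_v\pi_v\ =\ d(H)\ =\ \tau(T_1)+\tau(T_2)+\tau(T_3).\qquad\square$$

**Proof of Theorem 1.1.** Solve (HK), apply Proposition 2.2 to $\pi^*$, and return the candidate $T$ with the largest $\tau(T)$. Each step takes polynomial time, and

$$3\,\tau(T)\ \ge\ L(\pi^*)\ \ge\ 2z_{\mathrm{CP}}\ \ge\ 2\,\mathrm{OPT}.\qquad\square$$

## 3. Consequences and open problems

Proposition 2.2 is useful even with $\pi=0$. Keep the assumptions on $G$ and $w$, and let $B$ be a minimum $d$-length spanning tree on $V$. Every 1-tree is connected and spans $V$, so $L(0)\ge d(B)$. Thus, without linear programming, we obtain even sets with

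$$\tau(T_1)+\tau(T_2)+\tau(T_3)\ge d(B).\tag{4}$$

### 3.1. A combinatorial 1/2-approximation

**Proposition 3.1.** *Let $T_1,T_2,T_3$ be as in (4), and let $T_0$ be the set of odd-degree vertices of $B$. One of these four sets has $\tau(T_i)\ge\frac12z_{\mathrm{CP}}$.*

**Proof.** As in Christofides' algorithm [3], add to $B$ a minimum perfect matching on $T_0$. The resulting multigraph is connected and has even degrees, so it crosses every cut at least twice. By (2), $d(B)+\tau(T_0)\ge2z_{\mathrm{CP}}$. Together with (4), this gives $\sum_{i=0}^3\tau(T_i)\ge2z_{\mathrm{CP}}$. □

This algorithm computes only the shortest path distances, two spanning trees and four matchings.

### 3.2. Point-to-point connection

Given equally many sources and destinations, all distinct, a *connector* is a spanning subgraph of $G$ in which each component has as many sources as destinations. Iwata and Ravi [10] also give a 1/3-approximation for choosing these terminals so that the lightest connector is as heavy as possible. Inequality (4) recovers this ratio without linear programming.

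Choose a candidate $T$ with $\tau(T)\ge d(B)/3$ and split it evenly into sources and destinations. Each component of a connector has an even number of vertices of $T$. The connector therefore contains a T-join and weighs at least $d(B)/3$. On the other hand, replacing the edges of $B$ by shortest paths gives a subgraph of weight at most $d(B)$ that is a connector for every choice of terminals.

### 3.3. Open questions

The algorithm of Section 2 solves a linear program only to find $\pi^*$. Can the ratio 2/3 be reached by an algorithm as elementary as that of Section 3.1?

Proposition 2.2 shows that the Held–Karp bound $L(\pi^*)$ is at most $3\,\mathrm{OPT}$. The proof of Proposition 3.1 yields a traveling salesperson tour of $d$-length at most $4\,\mathrm{OPT}$. Is there always a tour of length at most $3\,\mathrm{OPT}$? The triangle with unit weights rules out any smaller constant.
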